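\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cp}{\mathsf{C}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\bs}{\beta^\star}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\RSS}{\mathrm{RSS}}

\begin{document}

\title{The minimax error of sparse Gaussian regression\\ with variances of unbounded range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for high-dimensional heteroscedastic regression usually restrict the range of the variances and take the inverse Fisher information as their benchmark. For Gaussian covariates and noise we remove the restriction, and find that the benchmark must be replaced. Suppose that $s$ of the $p$ mean coefficients are nonzero, with $p/s\to\infty$, and that the variances $\sigma_1^2\le\dots\le\sigma_n^2$ are fixed and known but otherwise arbitrary. For an isotropic design and any $n>s$, the minimax squared error $r$, in probability, satisfies
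\[
\tfrac12\sum_{i>s}\log(1+r/\sigma_i^2)=(1+o(1))\,s\log(p/s).
\]
The upper bound holds in prediction loss for every design covariance, which need not be known. We then let the log-variance be an unknown affine function of $t\le p/2$ covariates, with no bound on its coefficients. If $s\to\infty$ and $(s+t)\log p\,\log n=o(n)$, the known-variance bound is still attained, at the cost of an arbitrarily small fraction of the sample. Our estimators use $s$ and $t$, and are not computationally efficient.
\end{abstract}

\section{Introduction}

The observations in a large regression are seldom equally reliable, and a method that learns which of them to trust should do better than one that does not. Sharpnack and Kolar \cite{SK} made this precise for the model
\begin{equation}\label{eq:model}
y_i=x_i'\bs+\sigma_i\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
with independent standard normal errors and log-linear variances,
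\begin{equation}\label{eq:loglin}
\log\sigma_i^2=\theta_0^\star+x_i'\theta^\star .
\end{equation}
Here $\bs,\theta^\star\in\RR^p$ have at most $s$ and $t$ nonzero entries. They showed that a three-stage penalized procedure, HIPPO, has a local solution that behaves like weighted least squares with the true variances and the true support. Their result needs sparsity below $\sqrt n$, a minimal signal size, and variances between $n^{-o(1)}$ and $n^{o(1)}$. The last condition excludes much of what \eqref{eq:loglin} is meant to describe. Under a standard Gaussian design it fails once $\theta^\star$ has of order $\log n$ coefficients of constant size.

Two questions are left. How well can the mean be estimated when the variances are known but spread over an arbitrary range? Can this be matched when they have to be learned from the data? We answer both for Gaussian covariates, $x_i\sim N(0,\Sigma)$, in the sparse limit $p/s\to\infty$. Errors are measured in probability throughout.

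Put $K=s\log(p/s)$. The Fisher information suggests the squared error $2K/\sum_i\sigma_i^{-2}$. The quantity that governs the problem in general is the trimmed capacity
\begin{equation}\label{eq:cap}
\Cp(r)=\frac12\sum_{i>s}\log\Big(1+\frac r{\sigma_i^2}\Big),\qquad \sigma_1\le\dots\le\sigma_n .
\end{equation}
It is Shannon's formula for parallel Gaussian channels, with the $s$ most precise observations left out.

The paper makes three contributions. First, for fixed known variances and $\Sigma=I$, squared error $r$ is attainable if $\Cp(r)\ge(1+\eta)K$ and unattainable if $\Cp(r)\le(1-\eta)K$, for any fixed $\eta\in(0,1)$. Nothing is assumed about the variances, the sample size or the size of the coefficients. The upper bound extends, in prediction loss, to every unknown $\Sigma$, and to every union of $e^M$ subspaces of dimension $s=o(M)$ with $M$ in place of $K$.

Second, under \eqref{eq:loglin} ignorance of the variances costs at most an arbitrarily small fraction of the sample relative to this bound. This holds uniformly over all $\theta^\star$, however large, provided that $s\to\infty$, $t\le p/2$ and $(s+t)\log p\,\log n=o(n)$.

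Third, under the same conditions we evaluate the error in three regimes. It agrees with the Fisher benchmark under moderate heteroscedasticity. Beyond a sharp threshold it exceeds that benchmark by a power of $n/K$. Under extreme heteroscedasticity it is the quantile of order $(1+o(1))s/n$ of the variance.

\subsection{Notation}

The matrix $X$ has rows $x_i'$, and $X_S$ collects its columns in $S$. For $b\in\RR^p$, $b_S$ is $b$ with the entries outside $S$ set to zero. We write $\|b\|$ for the Euclidean norm and $\|b\|_\Sigma^2=b'\Sigma b$ for the prediction loss. For a set $I$ of rows,
\[
\langle u,v\rangle_I=\sum_{i\in I}\frac{u_iv_i}{\sigma_i^2},\qquad \|v\|_I^2=\langle v,v\rangle_I,\qquad \Cp_I(r)=\frac12\sum_{i\in I}\log\Big(1+\frac r{\sigma_i^2}\Big).
\]
We put $[s]=\{1,\dots,s\}$ and $\Lambda=\log(p/s)$, and denote the standard normal density and distribution function by $\phi$ and $\Phi$. Limits are taken along arbitrary sequences of problems satisfying the stated assumptions, so the conclusions are uniform in all remaining parameters. ``With high probability'' means with probability tending to one.

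\subsection{Related work}

\textbf{Estimated variances.}
The model \eqref{eq:loglin} goes back to Harvey \cite{Harvey}. In fixed dimension, estimating the weights costs nothing to first order \cite{Carroll}. High-dimensional procedures include \cite{Daye,KS,Dalalyan,ZZ}, and \cite{Belloni} adapts the Lasso penalty to heteroscedastic errors. Baby et al.\ \cite{Baby} obtain minimax rates up to logarithms for a dense mean when the noise scale is the absolute value of a linear form. Compton and Schramm \cite{CS} study algorithms for unknown variances with no model. Leaving out $s$ observations in \eqref{eq:cap} recalls restricted likelihood \cite{PT}, where fitting the mean uses up as many degrees of freedom.

\textbf{Exact risk in sparse regression.}
With equal variances, $\Sigma=I$ and $K=o(n)$, the minimax error is asymptotic to $2\sigma^2K/n$. Su and Cand\`es \cite{SC} proved this in probability when $s\log p=o(n)$, and Guo et al.\ \cite{Guo} proved it in expectation. Verzelen \cite{Verzelen} showed that for $K\gg n$ the risk grows exponentially in $K/n$, with unspecified constants in the exponent.

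\textbf{Regression as a channel.}
For coefficients taking prescribed values, Shannon's formula gives the threshold for decoding superposition codes \cite{JB} and for the all-or-nothing transition of Reeves, Xu and Zadik \cite{RXZ}; see also \cite{GZ}. Our lower bound is a form of the ``nothing'' statement. Chaabouni and Gamarnik \cite{CG} give sufficient conditions for support recovery with two noise levels. Our upper bound has to cover all sparse vectors, including those whose support cannot be recovered.

Several of our tools are borrowed. The mixture identity behind Step 3 below is that of Yang and Barron \cite{YB}. The potential argument used with it resembles the pinning lemma \cite{Montanari}. Lemma \ref{lem:ball} reduces a singular value to a distance, as in \cite{RV}. The pilot estimators are versions of the deepest regression fit \cite{RH,Gao}.

\section{Methodology}\label{sec:method}

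There is a simple heuristic for \eqref{eq:cap}. An estimate with squared error $r$ leaves a residual of variance $\sigma_i^2+r$ at the $i$th observation. That observation therefore carries about $\frac12\log(1+r/\sigma_i^2)$ nats on what is still unknown. The $s$ most precise observations can be interpolated on any support, so they do not help to choose one. The others must supply the $K$ nats needed to name the support.

The difficulty is to attain this without losing a constant factor, since such a loss in the capacity can change the error by an unbounded factor. We use the precise observations to shorten the list of candidate supports, and the imprecise ones to aggregate what remains. Fix $\eta\in(0,1)$ and put $\gamma=\eta/200$.

\subsection{A procedure for known variance bounds}\label{sec:known}

The input consists of the data, upper bounds $\sigma_1\le\dots\le\sigma_n$ on the noise levels, and a family $\Vc$ of at most $e^M$ subspaces of dimension at most $s<n$. The rows come in consecutive batches of size $m$ on which $\sigma_i$ is constant, and $m$ divides $s$. The ordinary case is $m=1$. Let $r_0$ solve
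\begin{equation}\label{eq:r0}
\Cp(r_0)=(1+100\gamma)M,
\end{equation}
and change the units of $y$ so that $r_0=1$.

\begin{enumerate}
\item \emph{Partition.} Let $A_0=1$ and $A_{l+1}=(A_l/\gamma^2)^{1/\gamma}$. Choose $l<\lceil1/\gamma\rceil$ such that the set $E=\{i>s:A_l<\sigma_i^{-2}\le A_{l+1}\}$ has $\Cp_E(1)\le2\gamma M$, and discard $E$. Put
\[
A=A_l,\quad H=\{i>s:\sigma_i^{-2}>A_{l+1}\},\quad W=\{i>s:\sigma_i^{-2}\le A\},\quad M_1=(1+23\gamma)M-\Cp_H(1).
\]
If $M_1\le0$, let $W_1=\emptyset$. Otherwise cut $W$ into groups of whole batches, each with $1\le\sum\sigma_i^{-2}\le1+mA$, and discard a remainder whose sum is below $1$. Let $W_1,W_2$ be disjoint minimal unions of groups with $\Cp_{W_1}(1),\Cp_{W_2}(1)\ge\gamma M$. Call the other groups $G_1,\dots,G_J$ and their union $W_3$.

\item \emph{List.} Let $I=[s]\cup H\cup W_1$. For $V\in\Vc$, let $b_V$ minimize $\|y-Xb\|_I^2$ over $V$, with minimum $\RSS_V$. List those $b_V$ for which $\RSS_V\le\min_{V'}\RSS_{V'}+3M$, counting multiplicity, and let $b_0$ be any entry. If $M_1\le0$, return $b_0$.

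\item \emph{Sampling.} Let $\pi_1$ be uniform on the list, and let
\[
\pi_{j+1}(b)\propto\pi_j(b)\exp\big(-\tfrac12\|y-Xb\|^2_{G_j}\big).
\]
Start from $U_1=\RR b_0$. For $j=1,\dots,J$, draw $b_j\sim\pi_j$. With probability $J^{-2/3}$ put $U_{j+1}=U_j+\RR b_j$, and otherwise put $U_{j+1}=U_j$.

\item \emph{Refit.} Return a minimizer of $\|y-Xb\|^2_{W_2}$ over $U_{J+1}$.
\end{enumerate}

None of the steps uses $\Sigma$.

\subsection{A procedure for unknown log-linear variances}\label{sec:unknown}

Given responses $v_i$ and a class $\mathcal F$ of affine functions, a \emph{deepest fit} on $N$ observations is a minimizer over $f\in\mathcal F$ of
\begin{equation}\label{eq:depth}
\Delta_N(f)=\sup_{g\in\mathcal F-\mathcal F}\Big|\frac1N\sum_i\sgn(v_i-f(x_i))\,\sgn g(x_i)\Big| .
\end{equation}
Split the sample into four folds. Folds 1, 2 and 4 have $\lfloor\gamma n\rfloor$ observations each. Stage $k$ uses fold $k$.

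\begin{enumerate}
\item Let $\tilde\beta$ be a deepest fit of $y$ among $s$-sparse linear functions.

\item Let $\hat\theta_0+x'\hat\theta$ be a deepest fit of $\log(y-x'\tilde\beta)^2-\operatorname{median}(\log\chi_1^2)$ among affine functions with $t$-sparse slope. Put $z_i=x_i'\hat\theta$ and $\hat\sigma_i^2=\exp(\hat\theta_0+z_i)$.

\item Let $m=\lceil1/\gamma\rceil$. Sort the fold by $z_i$, cut it into blocks of $m+1$ consecutive observations, and discard the remainder. Multiply the covariates and responses of each block by an $m\times(m+1)$ matrix $O$, chosen from the $z_i$ alone, whose rows are orthonormal and orthogonal to the block's vector $(z_i)$. Give the resulting batch the variance bound $e^\gamma\max\hat\sigma_i^2$, the maximum being over the block. Apply Section \ref{sec:known} to the coordinate subspaces of dimension $s$, with $M=\log\binom ps$ and with $s'=m\lceil s/m\rceil$ in place of $s$. Call the result $\hat b$.

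\item Return $\hat\beta=\hat b+\hat c\,\hat\theta$, where $\hat c$ is the least squares coefficient of $y_i-x_i'\hat b$ on $z_i$ with weights $w_i=1/(\hat\sigma_i^2+r_0)$. If $\hat\theta=0$, return $\hat b$.
\end{enumerate}

Selecting observations by their variance distorts the distribution of the covariates in one direction. The rotation in stage 3 removes that direction, and stage 4 estimates the corresponding coefficient separately.

\section{Theoretical Guarantees}

We begin with known variances. This case provides the benchmark, and it is also the main step in the analysis of unknown variances.

\subsection{Mean estimation with the variances known}

\begin{enumerate}
\item[\bf (A1)] We observe $y=X\bs+\xi$ in independent batches of a fixed size $m$ dividing $s$. The rows of $X$ are independent $N(0,\Sigma)$ vectors, and $\Sigma$ may be singular. The known constants $0<\sigma_1\le\dots\le\sigma_n$ are equal within batches. Each batch has a random matrix $\Gamma\preceq\sigma_i^2I_m$, which may depend on its covariates. Given the covariates and $\Gamma$, its noise is $N(0,\Gamma)$.

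\item[\bf (A2)] $\bs$ belongs to a member of a known family $\Vc$ of at most $e^M$ subspaces of dimension at most $s$, where $s\ge1$ and $M/s\to\infty$.
\end{enumerate}

Model \eqref{eq:model} with fixed variances satisfies (A1) with $m=1$. The $s$-sparse vectors satisfy (A2) with $M=\log\binom ps=(1+o(1))K$ when $p/s\to\infty$.

\begin{theorem}\label{thm:upper}
Assume (A1), (A2) and $n>s$. The procedure of Section \ref{sec:known} satisfies
\[
\|\hat\beta-\bs\|_\Sigma^2\le(1+o_\PP(1))\,r_0 .
\]
In particular, if $\Cp(r)\ge(1+\eta)M$, then $\PP(\|\hat\beta-\bs\|_\Sigma^2\le r)\to1$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Consider \eqref{eq:model} with fixed variances, $\Sigma=I$ and $p/s\to\infty$. Suppose that $\Cp(r)\le(1-\eta)K$. There is a prior on $s$-sparse vectors, depending only on $p,s,r,\eta$, under which every estimator satisfies
\[
\PP(\|\hat\beta-\bs\|^2\le r)\to0 .
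\]
\end{theorem}

\begin{remark}
The two theorems determine the minimax error through $\Cp(r)=(1+o(1))K$, and show that in this sense no covariance is harder than the identity. For equal variances the equation $\Cp(r)=K$ reads
\[
r=\sigma^2\big\{(p/s)^{2s/(n-s)}-1\big\}.
\]
This is asymptotic to $2\sigma^2K/n$ when $K=o(n)$. When $K\gg n$, the theorems determine the exponent up to a factor $1+o(1)$.
\end{remark}

\subsection{Mean estimation with the variances unknown}

\begin{enumerate}
\item[\bf (A3)] The data follow \eqref{eq:model} and \eqref{eq:loglin}, with independent $x_i\sim N(0,\Sigma)$ that are independent of the errors, and $\Sigma\succ0$. Moreover $s\to\infty$, $p/s\to\infty$, $t\le p/2$ and $(s+t)\log p\,\log n=o(n)$.
\end{enumerate}

There is no condition on the sizes of $\bs$, $\theta_0^\star$ and $\theta^\star$, or on the eigenvalues of $\Sigma$. Let $\tau=\|\theta^\star\|_\Sigma$. The variance has quantile function $q(u)=\exp(\theta_0^\star+\tau\Phi^{-1}(u))$. For real $N>s$, the population version of \eqref{eq:cap} is
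\[
\Cp^{(N)}(r)=\frac12\int_s^N\log\Big(1+\frac r{q(v/N)}\Big)\,dv .
\]
Define $r_N$ by $\Cp^{(N)}(r_N)=K$.

\begin{theorem}\label{thm:adapt}
Assume (A3).

(a) The procedure of Section \ref{sec:unknown}, which uses only $s$, $t$ and $\eta$, satisfies
\[
\PP\big(\|\hat\beta-\bs\|_\Sigma^2\le r_{(1-\eta)n}\big)\to1,\qquad
(\hat\theta_0-\theta_0^\star)^2+\|\hat\theta-\theta^\star\|_\Sigma^2=O_\PP\Big(\frac{(s+t)\log p}n\Big).
\]

(b) Let $\Sigma=I$. For any $(\theta_0^\star,\theta^\star)$ and any estimator, even one that knows these parameters, there is an $s$-sparse $\bs$ for which
\[
\PP\big(\|\hat\beta-\bs\|^2\le r_{(1+\eta)n}\big)\to0 .
\]
\end{theorem}

This is an oracle property with no restriction on the range of the variances. It is stated in terms of the sample size because, for very large $\tau$, a few additional precise observations can change the error by many orders of magnitude.

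\subsection{The size of the error}

Let $L=\log(n/2K)$, which diverges under (A3). The Fisher benchmark is
\[
r_F=\frac{2K}{n\,\EE\sigma_i^{-2}}=\exp(\theta_0^\star-L-\tau^2/2).
\]

\begin{corollary}\label{cor}
Assume (A3).
\begin{enumerate}
\item[(i)] If $\limsup\tau/\sqrt{2L}<1$, then $r_n\sim r_F$.

\item[(ii)] If $\tau/\sqrt{2L}\to\alpha\in(1,\infty)$, then
\[
r_n\sim\exp\Bigg(\theta_0^\star-\tau\sqrt{2L+2\log\frac{\alpha\sqrt{\pi/2}}{\tau\sin(\pi/\alpha)}}\ \Bigg)=r_F\Big(\frac n{2K}\Big)^{(\alpha-1)^2+o(1)} .
\]

\item[(iii)] If $\tau/(\Lambda\sqrt{2\log(n/s)})\to\omega\in(0,\infty]$, then $r_n=q\big((k+o(1))s/n\big)$, where $k\ge1$ solves $k-1-\log k=2/\omega$.
\end{enumerate}
In cases (i) and (ii) with $\Sigma=I$, the minimax error is $(1+o(1))r_n$, whether or not the variances are known.
\end{corollary}

For a Gaussian design, the assumptions of \cite{SK} force $\tau/\sqrt{2L}\to0$. The change at $\tau=\sqrt{2L}$ has the same origin as freezing in the random energy model \cite{Derrida}. Beyond it, $\EE\sigma_i^{-2}$ is dominated by an event that contains fewer than $K$ of the observations. The threshold is not remote. In the second simulation of \cite{SK}, as its model is displayed there, $\tau\approx6.4$, whereas $\sqrt{2L}\approx1.8$ at $n=400$. Our asymptotics are, of course, only indicative at that size.

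\section{Discussion}

For Gaussian covariates and under (A3), a sparse log-linear variance function can be learned well enough to estimate the mean as if it were known, whatever its range. The attainable error is given by the capacity equation, of which the Fisher benchmark is the linearization.

The results are information-theoretic. The procedures enumerate supports, and we report no simulations. In regime (iii), attaining the bound resembles recovering a sparse vector from $O(s)$ almost noiseless measurements, for which no efficient general method is known. We do not claim that the bound on $\hat\theta$ is optimal. The lower bounds concern only $\Sigma=I$, and particular covariances can be easier. Adaptation to $s$ and $t$, and non-Gaussian designs, remain open.

\section{Appendix}

\subsection{Technical Lemmata}

\begin{lemma}\label{lem:elem}
For $\lambda\ge1$, $\Cp_I(\lambda r)\le\lambda\Cp_I(r)$. If $\sigma_i^{-2}\le A$ on $I$, then also
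\[
\frac1{1+A}\sum_{i\in I}\sigma_i^{-2}\le2\Cp_I(1)\le\sum_{i\in I}\sigma_i^{-2},\qquad \Cp_I(\lambda)\ge\frac{\log\lambda}{1+A}\,\Cp_I(1).
\]
\end{lemma}

\begin{proof}
The first claim is concavity. The others follow from $\frac u{1+u}\le\log(1+u)\le u$ and $\log\frac{1+\lambda u}{1+u}\ge\frac u{1+u}\log\lambda$. The last inequality is Jensen's.
\end{proof}

\begin{lemma}\label{lem:ball}
Assume (A1) with $\Sigma=I$. Let $I\supseteq[s]$, and let $V$ be a fixed subspace of dimension at most $s+1$. For all $a,T,\lambda>0$,
\[
\PP\big(\exists\,\delta\in V:\ \|\delta\|^2\ge a,\ \|X\delta\|_I^2\le T\big)\le5^{s+1}\exp\big(\lambda T/a-\Cp_{I\setminus[s]}(\lambda)\big).
\]
\end{lemma}

\begin{proof}
Take a $1/2$-net of the unit sphere of $V$ with at most $5^{s+1}$ points. On the event in question there is a unit vector $\delta\in V$ with $\|X\delta\|_I^2\le T/a$, and a net point $v$ with $\langle v,\delta\rangle\ge7/8$. Let $d_v$ be the squared $\|\cdot\|_I$-distance from $Xv$ to $X(V\cap v^\perp)$. Since $\delta/\langle v,\delta\rangle\in v+(V\cap v^\perp)$, we have $d_v\le2T/a$.

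For fixed $v$, the standard Gaussian vector $Xv$ is independent of the space $X(V\cap v^\perp)$, whose dimension is at most $s$. Given that space, $d_v$ is a sum of independent $\chi_1^2$ variables. Its coefficients are the eigenvalues of the compression of $\operatorname{diag}(\sigma_i^{-2})_{i\in I}$ to a subspace of codimension at most $s$. By Cauchy interlacing, they dominate the numbers $\sigma_i^{-2}$, $i\in I\setminus[s]$. Hence $\EE e^{-\lambda d_v/2}\le e^{-\Cp_{I\setminus[s]}(\lambda)}$. Markov's inequality and a union bound finish the proof.
\end{proof}

The next lemma says that a mixture of candidates predicts poorly if it misses a direction in which $\bs$ is large.

\begin{lemma}\label{lem:group}
Assume (A1) with $\Sigma=I$. Let $G$ be a union of batches with $\sum_{i\in G}\sigma_i^{-2}\le B_0$. Let $\pi$ be a fixed probability measure with finite support in $\{b:\|b-\bs\|^2\le B\}$. Put
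\[
\ell(b)=\exp\Big(\langle\xi,X(b-\bs)\rangle_G-\tfrac12\|X(b-\bs)\|_G^2\Big),\qquad Z=-\log\int\ell\,d\pi .
\]
There is a constant $c=c(B,B_0)$ with the following properties.
\begin{enumerate}
\item[(a)] $\EE Z\ge0$ and $\EE Z^2\le c$. Also $\EE\log^2\ell(b)\le c$ on the support of $\pi$.
\item[(b)] If $e$ is a unit vector with $1\le\langle\bs,e\rangle^2\le B$ and $\int|\langle b,e\rangle|\,d\pi\le\varrho$, where $0<\varrho\le1/2$, then
\[
\EE Z\ge\Cp_G(1)-c/\log(1/\varrho).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bound on $\EE\log^2\ell(b)$ is a Gaussian moment calculation. Jensen's inequality gives $Z\le-\int\log\ell\,d\pi$, which controls the positive part of $Z$. Since the noise covariance is dominated by the variance bounds, $\EE\ell(b)\le1$, and so $\EE e^{-Z}\le1$. This controls the negative part and gives $\EE Z\ge0$.

(b) The function $-Z$ is convex in $\xi$. Adding conditionally independent Gaussian noise can therefore only decrease $\EE Z$. So we may assume that the $\xi_i$ are independent $N(0,\sigma_i^2)$ variables, independent of $X$. Then $\ell(b)=p_b(y\mid X)/p_{\bs}(y\mid X)$, where $p_b$ is the density of the responses in $G$ under $b$.

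Let $b^-=b-\langle b,e\rangle e$, and put $S=\int\ell(b)\,d\pi$ and $S^-=\int\ell(b^-)\,d\pi$. The density $\int p_{b^-}\,d\pi$ depends on $X$ only through $X(I-ee')$. Given that matrix, the $y_i$ are independent Gaussians with variances $\sigma_i^2+\langle\bs,e\rangle^2$. Gibbs' inequality yields
\[
-\EE\log S^-\ge\Cp_G(\langle\bs,e\rangle^2)\ge\Cp_G(1).
\]
The $L^1$ distance between $p_b$ and $p_{b^-}$ is at most $|\langle b,e\rangle|\,\|Xe\|_G$. Hence $\EE|S-S^-|\le\varrho\sqrt{B_0}$. Moreover
\[
\log S-\log S^-\le\log\Big(1+\frac{|S-S^-|}{S^-}\Big)\le\frac{|S-S^-|}{\sqrt\varrho}+\Big(-\log S^--\tfrac12\log(1/\varrho)\Big)_+ .
\]
Since $\|b^--\bs\|\le3\sqrt B$, part (a) bounds $\EE\log^2S^-$. The inequality $(x-u)_+\le x^2/(4u)$, valid for $u>0$, shows that the last term has expectation $O(1/\log(1/\varrho))$. The first term has expectation at most $\sqrt{B_0\varrho}$, which is no larger in order.
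\end{proof}

\begin{lemma}\label{lem:depth}
Let $(x_i,v_i)$, $i\le N$, be i.i.d. Suppose that the functions in $\mathcal F$ have at most $k\ge1$ nonzero slopes, and let $\Delta$ be the population version of \eqref{eq:depth}. A deepest fit $\hat f$ satisfies
\[
\Delta(\hat f)\le\inf_{f\in\mathcal F}\Delta(f)+O_\PP\big(\sqrt{k\log p/N}\big).
\]
\end{lemma}

\begin{proof}
Each function $\sgn(v-f)\sgn g$ is a difference of two indicators. Each of the two sets is a fixed Boolean combination of four halfspaces that involve $v$ and at most $2k$ covariates. By Sauer's lemma, such sets cut out at most $\{p^{2k}(ed)^{2k+2}\}^4$ subsets of any $d$ points. Their VC dimension is therefore $O(k\log p)$. Over a class of sets of VC dimension $d$, the expected uniform deviation of the empirical measure is $O(\sqrt{d/N})$ \cite[Section 8.3]{Vershynin}. This bounds $\sup_f|\Delta_N(f)-\Delta(f)|$.
\end{proof}

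\begin{lemma}\label{lem:order}
(a) The order statistics of $N\ge s$ independent uniform variables satisfy $\max_{s\le i\le N}|Nu_{(i)}/i-1|\to0$ in probability as $s\to\infty$.

(b) Let $h(u)=\frac12\log(1+r/q(u))$ for $u<1$, and $h(u)=0$ for $u\ge1$. Then $h$ is nonincreasing and $\Cp^{(N)}(r)=\int_s^\infty h(v/N)\,dv$. For $\lambda\ge1$ we have $\Cp^{(\lambda N)}(r)\ge\lambda\Cp^{(N)}(r)$.
\end{lemma}

\begin{proof}
For (a), write $u_{(i)}=S_i/S_{N+1}$, where $S_i$ is a sum of $i$ independent standard exponentials, and use the strong law. For (b), note that $\Cp^{(\lambda N)}(r)=\lambda\int_{s/\lambda}^\infty h(v/N)\,dv$.
\end{proof}

\subsection{Outline of the Proofs}

For Theorem \ref{thm:upper}, Lemma \ref{lem:ball} shows that the precise observations reduce the entropy of the problem from $M$ to $M_1$. The cumulative log loss of the mixtures $\pi_j$, relative to the truth, is then not much more than $M_1$. While the space $U_j$ stays far from $\bs$, Lemma \ref{lem:group} forces almost every group to add its full capacity to this loss. The groups have more capacity than $M_1$, so $U_j$ must come close to $\bs$.

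Theorem \ref{thm:lower} follows from a first moment bound on the overlap between the truth and a posterior draw. Theorem \ref{thm:adapt} is a reduction to these two results.

\subsection{Proof of Theorem \ref{thm:upper}}

The procedure depends on a vector $b$ only through $Xb$ and through linear spans. Replacing every $b$ by $\Sigma^{1/2}b$, we may assume that $\Sigma=I$. We work in units with $r_0=1$, and put $\kappa=\gamma/A$. Constants may depend on $\eta$ and $m$. Note that $A$ takes one of finitely many values.

\subsubsection{The partition}

Since $\Cp(1)\le2M$, one of the $\lceil1/\gamma\rceil$ disjoint sets considered in Step 1 can serve as $E$. Thus $\Cp_H(1)+\Cp_W(1)\ge(1+98\gamma)M$. For $u>A_{l+1}$ we have $1/(\gamma\kappa)=A_{l+1}^\gamma\le(1+u)^\gamma$. Therefore $1+\gamma\kappa u\ge\gamma\kappa(1+u)\ge(1+u)^{1-\gamma}$, and
\begin{equation}\label{eq:H}
\Cp_H(\gamma\kappa)\ge\Cp_H(1)-2\gamma M .
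\end{equation}
Suppose that $M_1>0$. Then $\Cp_W(1)\ge75\gamma M$. By Lemma \ref{lem:elem}, the capacity $\Cp_G(1)$ of each group lies between two positive constants. For large $M$ the sets $W_1,W_2$ therefore exist, $J\asymp M$, and $\Cp_H(1)+\Cp_{W_3}(1)\ge(1+95\gamma)M$. Equivalently,
\begin{equation}\label{eq:W3}
\Cp_{W_3}(1)\ge M_1+72\gamma M .
\end{equation}

\subsubsection{The list}

Let $V^\star\in\Vc$ contain $\bs$. Given the design and the matrices $\Gamma$, the vector $(\xi_i/\sigma_i)_{i\in I}$ is centered Gaussian with covariance at most the identity. Its projection on a given space of dimension $s+1$ has norm above $\sqrt{s+1}+x$ with probability at most $e^{-x^2/2}$. Take $x^2=2.5M$ and a union bound over $\Vc$. With high probability,
\[
|\langle\xi,X\delta\rangle_I|\le\sqrt{3M}\,\|X\delta\|_I\qquad\text{for all }V\in\Vc,\ \delta\in V+\RR\bs .
\]
Put $a_V=\|X(b_V-\bs)\|_I$. Then
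\[
\RSS_V-\|\xi\|_I^2\ge a_V^2-2\sqrt{3M}\,a_V\ge-3M,\qquad \RSS_{V^\star}\le\|\xi\|_I^2 .
\]
Hence $b_{V^\star}$ is listed. Every listed vector has $a_V^2-2\sqrt{3M}a_V\le3M$, and so $a_V^2\le18M$.

Apply Lemma \ref{lem:ball} to $V+\RR\bs$ with $T=18M$ and $\lambda=\gamma a$. For large $M$, the expected number of $V\in\Vc$ with $a_V^2\le18M$ and $\|b_V-\bs\|^2\ge a$ is at most
\begin{equation}\label{eq:count}
\exp\big((1+19\gamma)M-\Cp_{I\setminus[s]}(\gamma a)\big).
\end{equation}
For $a=\kappa$ this is at most $e^{M_1-2\gamma M}$, by \eqref{eq:H}. With high probability, therefore, fewer than $e^{M_1}$ listed vectors have squared error at least $\kappa$. If $M_1\le0$ there are none, and since $\kappa<1$ the proof is complete.

From now on let $M_1>0$. By Lemma \ref{lem:elem}, there is a constant $B$ with $\Cp_{W_1}(\gamma B)\ge2M$. Then \eqref{eq:count} tends to zero for $a=B$. Next, $a_{V^\star}$ is the norm of the projection of the noise on $XV^\star$, so $a_{V^\star}^2=O_\PP(s)=o_\PP(M)$. Lemma \ref{lem:ball} for $V^\star$, with $a=\kappa$, $T=\gamma\kappa M/2$ and $\lambda=1$, gives $\|b_{V^\star}-\bs\|^2<\kappa$ with high probability.

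Let $\mathcal N=\{b:\|b-\bs\|^2<\kappa\}$. We have shown that, with high probability,
\begin{equation}\label{eq:prior}
\pi_1\{b:\|b-\bs\|^2\le B\}=1,\qquad \pi_1(\mathcal N)\ge\frac1{1+e^{M_1}}\ge\tfrac12e^{-M_1}.
\end{equation}
We condition on the rows in $I$ and assume \eqref{eq:prior}.

\subsubsection{The sampled subspace}

Let $\ell_j$ and $Z_j$ be the quantities of Lemma \ref{lem:group} for $G_j$ and $\pi_j$. Since $\pi_{j+1}\propto\ell_j\pi_j$, the sum of the $Z_j$ telescopes. Restricting the integral to $\mathcal N$ and using Jensen's inequality,
\[
\sum_jZ_j=-\log\int\prod_j\ell_j\,d\pi_1\le M_1+\log2-\sum_j\int\log\ell_j(b)\,\pi_1(db\mid\mathcal N).
\]
The terms of the last sum are independent and have bounded second moments. With the minus sign included, their total mean is at most
\[
\frac\kappa2\sum_{i\in W}\sigma_i^{-2}\le\kappa(1+A)\Cp_W(1)\le4\gamma M .
\]
Let $\mathcal G_j$ be generated by the groups and the random draws with index below $j$. By Lemma \ref{lem:group}(a), the martingale $\sum_j(Z_j-\EE[Z_j\mid\mathcal G_j])$ is $O_\PP(\sqrt J)$. Thus
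\begin{equation}\label{eq:regret}
\sum_j\EE[Z_j\mid\mathcal G_j]\le M_1+4\gamma M+o_\PP(M).
\end{equation}

Let $P_j$ be the projection on $U_j^\perp$, and put $d_j=\|P_j\bs\|^2$. This sequence is nonincreasing, and $d_1\le B$. When $d_j>0$, put
\[
e_j=P_j\bs/\sqrt{d_j},\qquad \varrho_j=\int|\langle b,e_j\rangle|\,d\pi_j,
\]
and otherwise put $\varrho_j=0$. Every listed $b$ has $\|P_jb\|\le\|b-b_0\|\le2\sqrt B$. Adding $b$ to $U_j$ therefore lowers $d_j$ by at least $d_j\langle b,e_j\rangle^2/(4B)$. It follows that
\[
\EE[d_j-d_{j+1}\mid\mathcal G_j]\ge J^{-2/3}\,\frac{d_j\varrho_j^2}{4B},\qquad\text{and hence}\qquad \EE\sum_jd_j\varrho_j^2\le4B^2J^{2/3}.
\]
So only $O_\PP(J^{5/6})$ indices have both $d_j\ge1$ and $\varrho_j>J^{-1/12}$.

On the event $d_{J+1}\ge1$, every $d_j$ lies in $[1,B]$, and $\langle\bs,e_j\rangle^2=d_j$. Use Lemma \ref{lem:group}(a) at the exceptional indices and Lemma \ref{lem:group}(b) at the others. On this event,
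\[
\sum_j\EE[Z_j\mid\mathcal G_j]\ge\Cp_{W_3}(1)-O_\PP(J^{5/6})-O(J/\log J)\ge M_1+72\gamma M-o_\PP(M),
\]
by \eqref{eq:W3}. Comparison with \eqref{eq:regret} shows that $d_{J+1}<1$ with high probability.

\subsubsection{The refit}

The space $U=U_{J+1}+\RR\bs$ is independent of the rows in $W_2$, and its dimension is $k=O_\PP(J^{1/3})$. Let $\Omega=\sum_{i\in W_2}\sigma_i^{-2}\ge2\gamma M$. In an orthonormal basis of $U$, let $F$ be the matrix of the quadratic form $\|X\delta\|^2_{W_2}/\Omega$. Its squared Frobenius distance from the identity has conditional mean
\[
k(k+1)\sum_{i\in W_2}\sigma_i^{-4}/\Omega^2\le k(k+1)A/\Omega=o_\PP(1).
\]
The projection of the noise on $XU_{J+1}$ has squared norm $O_\PP(k)$. Consequently
\[
\|X(\hat\beta-\bs)\|_{W_2}\le\min_{b\in U_{J+1}}\|X(b-\bs)\|_{W_2}+O_\PP(\sqrt k).
\]
Dividing by $\sqrt\Omega$ gives $\|\hat\beta-\bs\|\le\sqrt{d_{J+1}}+o_\PP(1)\le1+o_\PP(1)$.

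Finally, if $\Cp(r)\ge(1+\eta)M$, then Lemma \ref{lem:elem} gives $r\ge r_0(1+\eta)/(1+\eta/2)$. This proves the second claim. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Put $\eta'=\eta/2$, and choose units in which $r=1-\eta'$. By Lemma \ref{lem:elem}, $\Cp(1)\le(1-\eta')K$. We may make the first $s$ observations noiseless, adding such observations if $n<s$, since this only helps the estimator. Write $(X^0,y^0)$ for these rows.

\subsubsection{The prior and the posterior}

Take $s$ disjoint blocks of $k=\lfloor p/s\rfloor$ coordinates. Form the support $S$ by choosing one coordinate uniformly from each block. Let the nonzero coefficients be independent and uniform on $[(1-1/\Lambda)s^{-1/2},\,s^{-1/2}]$. Their joint density is at most $(\Lambda\sqrt s)^s$, and $(1-1/\Lambda)^2\le\|\bs\|^2\le1$.

For a possible support $S'$, let $b(S')$ be the almost surely unique vector supported on $S'$ with $X^0b(S')=y^0$. Let $w(S')$ be the density of $y^0$ given $X$ and $S=S'$. Then
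\[
w(S')\le(\Lambda\sqrt s)^s/|\det X^0_{S'}| .
\]
Let $p_{b,\rho}$ be the density of independent $N(x_i'b,\sigma_i^2+\rho)$ variables, $i>s$, evaluated at the observed responses. Let $\phi_s$ be the standard normal density on $\RR^s$. The posterior probability of $S'$ is $\zeta(S')/\zeta$, where
\[
\zeta(S')=k^{-s}\,\frac{w(S')}{\phi_s(y^0)}\,\frac{p_{b(S'),0}}{p_{0,1}},\qquad \zeta=\sum_{S'}\zeta(S').
\]
Fix a small $\nu>0$. Since $\zeta$ is the likelihood ratio of the law of the data with respect to another probability measure, $\PP(\zeta\le e^{-\nu K})\le e^{-\nu K}$.

Call $S'$ \emph{typical} if $|\det X^0_{S'}|\ge s^{s/2}e^{-\nu K}$. The variable $\det(X_S^0)^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_s^2$. Its logarithm is thus $s\log s+O_\PP(s)$. Since $s=o(K)$, the true support is typical with high probability. So is a posterior draw, which has the same joint law with the data. Also $\phi_s(y^0)=e^{-O_\PP(s)}$ and $s\log\Lambda=o(K)$. With high probability, therefore,
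\begin{equation}\label{eq:typ}
w(S')/\phi_s(y^0)\le e^{2\nu K}\qquad\text{for all typical }S'.
\end{equation}

\subsubsection{The overlap}

Condition on $\bs$. Fix $R\subseteq S$, and put $\varphi=|R|/s$ and $\rho=\|\bs_{S\setminus R}\|^2$. Given $X^0$ and the columns of $X$ outside $S\setminus R$, the remaining responses have density $p_{\bs_R,\rho}$. If $S'\cap S=R$, the function $p_{b(S'),0}$ is a probability density determined by the same conditioning variables. Hence $\EE[p_{b(S'),0}/p_{\bs_R,\rho}]=1$. There are at most $k^{s-|R|}$ such supports. Outside an event of probability $e^{-\nu K}$,
\begin{equation}\label{eq:first}
k^{-s}\sum_{S':\,S'\cap S=R}\frac{p_{b(S'),0}}{p_{\bs_R,\rho}}\le k^{-|R|}e^{\nu K}=e^{-\varphi K+\nu K+O(s)} .
\end{equation}

Now put $u_i=y_i/(\sigma_i^2+\|\bs\|^2)^{1/2}$ and $v_i=(y_i-x_i'\bs_R)/(\sigma_i^2+\rho)^{1/2}$. Because $\|\bs\|\le1$,
\[
\log\frac{p_{\bs_R,\rho}}{p_{0,1}}\le\Cp(1)-\Cp(\rho)+\frac12\sum_{i>s}(u_i^2-v_i^2).
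\]
The variables $u_i,v_i$ are standard normal with squared correlation $1-a_i$, where
\[
a_i=\frac{\|\bs_R\|^2}{\sigma_i^2+\|\bs\|^2}\le\frac1{1+\sigma_i^2},\qquad \sum_{i>s}a_i\le2\Cp(1)\le2K .
\]
Thus $(u_i^2-v_i^2)/2$ is $\sqrt{a_i}$ times a product of two independent standard normals. For $0\le\lambda\le1/2$, its moment generating function is $(1-\lambda^2a_i)^{-1/2}\le e^{\lambda^2a_i}$. Taking $\lambda=\nu/4$, the sum of these terms exceeds $\nu K$ with probability at most $e^{-\nu^2K/8}$.

We have $1-\varphi-2/\Lambda\le\rho\le1$, and concavity gives $\Cp(\rho)\ge\rho\Cp(1)$. Outside the exceptional event,
\begin{equation}\label{eq:second}
\log\frac{p_{\bs_R,\rho}}{p_{0,1}}\le\varphi(1-\eta')K+\nu K+2s .
\end{equation}

A union bound makes \eqref{eq:first} and \eqref{eq:second} hold for all $2^s$ sets $R$ with high probability. Combine them with \eqref{eq:typ} and the bound on $\zeta$. The typical supports with $S'\cap S=R$ have total posterior mass at most
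\[
\exp\big(5\nu K-\eta'\varphi K+O(s)\big).
\]
The sum of these bounds over all $R$ with $\varphi\ge6\nu/\eta'$ tends to zero. Since $\nu$ is arbitrary, a posterior draw $\beta'$, with support $S'$, satisfies $|S'\cap S|/s\to0$ in probability.

Let $\bar\beta$ be the posterior mean. As $0\le\langle\bs,\beta'\rangle\le|S'\cap S|/s$, we obtain
\[
\EE\|\bar\beta\|^2=\EE\langle\bs,\beta'\rangle\to0 .
\]

\subsubsection{Conclusion}

Eventually $\|\bs\|^2\ge1-\eta'/2$. If $\|\hat\beta-\bs\|^2\le1-\eta'$, then $\hat\beta\ne0$ and
\[
2\langle\bs,\hat\beta\rangle\ge\|\hat\beta\|^2+\eta'/2\ge2\|\hat\beta\|\sqrt{\eta'/2}.
\]
Let $e$ have entries $|\hat\beta_j|/\|\hat\beta\|$, with $e=0$ if $\hat\beta=0$. The entries of $\bs$ are nonnegative, so $\langle\bs,e\rangle\ge0$ always, and $\langle\bs,e\rangle\ge\sqrt{\eta'/2}$ on the event above. But $\EE\langle\bs,e\rangle=\EE\langle\bar\beta,e\rangle\to0$. Markov's inequality completes the proof. \qed

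\subsection{Proof of Theorem \ref{thm:adapt}}

\subsubsection{Stages 1 and 2}

Let $a=\sqrt{(s+t)\log p/n}$, and write $\sigma(x)$ for the noise level at $x$. In stage 1 the true regression function has $\Delta=0$. Put $\delta=\bs-\tilde\beta$, and take $g(x)=x'\delta$ in the definition of $\Delta$. Lemma \ref{lem:depth} gives
\[
\EE_x\big[2\Phi(|x'\delta|/\sigma(x))-1\big]=O_\PP(a).
\]
The integrand dominates the total variation distance between $N(x'\delta,\sigma^2(x))$ and $N(0,\sigma^2(x))$. For a new observation, the law of $(x,y-x'\tilde\beta)$ is therefore within $O_\PP(a)$ in total variation of the law of $(x,\sigma(x)\epsilon)$. This holds however small the variances are.

Under the latter law, the response in stage 2 is $f^\star(x)+e$, where $f^\star(x)=\theta_0^\star+x'\theta^\star$. The error $e$ is independent of $x$, and has median zero and a fixed positive continuous density. Let $\Delta_0$ be the population criterion for this law. Then $\Delta_0(f^\star)=0$ and $\sup_f|\Delta(f)-\Delta_0(f)|=O_\PP(a)$. By Lemma \ref{lem:depth}, the stage 2 fit $\hat f$ has $\Delta_0(\hat f)=O_\PP(a)$.

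Take $g=f^\star-\hat f$. For absolute constants $c,c'>0$,
\[
\Delta_0(\hat f)\ge c\,\EE_x\min(1,|g(x)|)\ge c'\min\big(1,(\EE_xg^2)^{1/2}\big).
\]
The second inequality is the Paley--Zygmund inequality for the Gaussian variable $g(x)$. Since $\EE_xg^2=(\hat\theta_0-\theta_0^\star)^2+\|\hat\theta-\theta^\star\|_\Sigma^2$, the bound on the variance parameters follows.

By (A3), $a^2\log n\to0$. With high probability, all observations in folds 3 and 4 then satisfy
\begin{equation}\label{eq:ratio}
e^{-\gamma}\le\hat\sigma_i^2/\sigma_i^2\le e^\gamma .
\end{equation}
We may thus suppose that the responses in these folds are generated with variances $\min(\sigma_i^2,e^\gamma\hat\sigma_i^2)$. This changes the data with vanishing probability.

\subsubsection{Stage 3}

Condition on folds 1 and 2 and on the $z_i$. Let $\hat\tau=\|\hat\theta\|_\Sigma$. If $\hat\theta\neq0$, write
\[
x_i=z_i\,\Sigma\hat\theta/\hat\tau^2+x_i^\perp,\qquad \Sigma^\perp=\Sigma-\Sigma\hat\theta\hat\theta'\Sigma/\hat\tau^2 .
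\]
If $\hat\theta=0$, put $x_i^\perp=x_i$ and $\Sigma^\perp=\Sigma$. The $x_i^\perp$ are independent $N(0,\Sigma^\perp)$ vectors.

Each matrix $O$ annihilates the $z_i$ of its block and has orthonormal rows. The rotated covariates are therefore again independent $N(0,\Sigma^\perp)$ vectors. Given the covariates of a block, the rotated noise is Gaussian with covariance at most $e^\gamma\max\hat\sigma_i^2\,I_m$. Hence (A1) and (A2) hold, and Theorem \ref{thm:upper} gives
\begin{equation}\label{eq:perp}
\|\hat b-\bs\|^2_{\Sigma^\perp}\le(1+o_\PP(1))\,r_0 .
\end{equation}

We compare $r_0$ with $r=r_{(1-\eta)n}$. Let $\bar\sigma_j^2$ be the variance bound of the $j$th rotated row, and let $\bar\Cp$ be the capacity of these rows, trimmed at $s'$. For $j>s$ and large $s$, row $j$ comes from a block that ends at rank
\[
(m+1)\lceil j/m\rceil\le(1+2\gamma)j .
\]
Fold 3 has at least $(1-3\gamma)n$ observations. By \eqref{eq:ratio} and Lemma \ref{lem:order}(a), with high probability,
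\[
\bar\sigma_j^2\le e^{2\gamma}q\big((1+7\gamma)j/n\big)\qquad\text{for all rows $j>s$ with }(1+7\gamma)j<n .
\]
For large $n$, every $j$ with $(1+7\gamma)j<n$ is the index of a rotated row. Since $(s'+1)/s\to1$, concavity and Lemma \ref{lem:order}(b) give
\[
\bar\Cp(r)\ge e^{-2\gamma}\int_{s'+1}^\infty h\Big(\frac{(1+7\gamma)v}n\Big)dv\ge e^{-2\gamma}\,\Cp^{(n/(1+8\gamma))}(r)\ge\frac{e^{-2\gamma}K}{(1+8\gamma)(1-\eta)}\ge(1+0.95\eta)K .
\]
On the other hand, $\bar\Cp(r_0)=(1+\eta/2)(1+o(1))K$. By Lemma \ref{lem:elem}, with high probability,
\begin{equation}\label{eq:r0r}
r_0\le(1-\eta/5)\,r .
\end{equation}
This proves (a) when $\hat\theta=0$.

\subsubsection{Stage 4}

Let $c^\star=(\bs-\hat b)'\Sigma\hat\theta/\hat\tau^2$. Since $\Sigma^\perp\hat\theta=0$,
\[
\|\hat\beta-\bs\|_\Sigma^2=\|\hat b-\bs\|^2_{\Sigma^\perp}+\hat\tau^2(\hat c-c^\star)^2 .
\]
By \eqref{eq:perp} and \eqref{eq:r0r}, it suffices to show that the last term is $o_\PP(r)$.

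Given the first three folds and the $z_i$, the variables $y_i-x_i'\hat b-c^\star z_i$ in fold 4 are independent and centered. With high probability their variances are at most $2/w_i$. Hence
\[
\hat\tau^2(\hat c-c^\star)^2=O_\PP\Big(1\Big/\sum_iw_i(z_i/\hat\tau)^2\Big).
\]
As $\Phi(-1)>1/10$, with high probability at least a tenth of the fold has $z_i/\hat\tau\le-1$. These observations have the largest weights. Using \eqref{eq:ratio} and \eqref{eq:r0r},
\[
r\sum_iw_i(z_i/\hat\tau)^2\ge\frac r{10}\sum_iw_i\ge\frac1{20}\sum_i\frac r{\sigma_i^2+r}.
\]
The last sum has i.i.d.\ terms in $[0,1]$, so it diverges in probability if its mean diverges.

Put $N=(1-\eta)n$. If $r\ge q(s/N)$, then $N\,\EE[r/(\sigma_i^2+r)]\ge s/2$. Otherwise $h(u)\le r/(q(u)+r)$ for $s/N\le u<1$, and so $N\,\EE[r/(\sigma_i^2+r)]\ge\Cp^{(N)}(r)=K$. In both cases the mean diverges. This proves (a).

\subsubsection{The lower bound}

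Let $T$ be the support of $\theta^\star$. Put $r=r_{(1+\eta)n}$ and $N=(1+\eta/2)n$. By Lemma \ref{lem:order}, with high probability the ordered variances satisfy $\sigma_i^2\ge q(i/N)$ for all $i>s$. Then
\[
\Cp(r)\le\Cp^{(N)}(r)\le\frac{1+\eta/2}{1+\eta}K\le(1-\eta/4)K .
\]
Given $X_T$, the variances are fixed and the other columns form a standard Gaussian matrix. There are at least $p/2$ such columns, and $s\log(p/2s)\sim K$. Apply Theorem \ref{thm:lower} to these columns, with $\eta/5$ in place of $\eta$. Its prior does not depend on $X_T$, so we can average over $X_T$. This proves (b). \qed

\subsection{Proof of Corollary \ref{cor}}

For a trial value $r$, let $Y=r/\sigma_i^2$. Then $\Cp^{(n)}(r)$ is $\frac n2\EE\log(1+Y)$ minus a trimmed part. For any $D>0$, that part is at most
\begin{equation}\label{eq:trim}
\tfrac s2\log(1+D)+\tfrac n2\EE[\log(1+Y);\,Y>D].
\end{equation}
The first term is $o(K)$ for fixed $D$.

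(i) Take $r=\lambda r_F$ with $\lambda>0$ fixed, so that $\frac n2\EE Y=\lambda K$. Under the law size-biased by $Y$, the variable $\log Y$ is $N(\log\lambda-L+\tau^2/2,\tau^2)$, which tends to $-\infty$ in probability. Thus $\EE\log(1+Y)\sim\EE Y$, and \eqref{eq:trim} is $o(K)$. So $\Cp^{(n)}(\lambda r_F)/K\to\lambda$, and monotonicity gives the claim.

(ii) Write the asserted expression as $e^{\theta_0^\star-x}$, and take $r=\lambda e^{\theta_0^\star-x}$. Then $\tau\to\infty$, $x/\tau^2\to1/\alpha$, and
\[
\EE\log(1+Y)=\frac{\phi(x/\tau)}\tau\int\log(1+\lambda e^w)\,e^{-wx/\tau^2-w^2/(2\tau^2)}\,dw .
\]
By dominated convergence, the integral tends to
\[
\int_0^\infty\log(1+\lambda u)\,u^{-1-1/\alpha}\,du=\lambda^{1/\alpha}\frac{\pi\alpha}{\sin(\pi/\alpha)} .
\]
The choice of $x$ makes the prefactor equal to $e^{-L}\sin(\pi/\alpha)/(\pi\alpha)$. The same domination shows that \eqref{eq:trim} is an arbitrarily small multiple of $K$ when $D$ is large. So $\Cp^{(n)}(r)/K\to\lambda^{1/\alpha}$, which gives the first formula. The second follows from $x=(2\alpha+o(1))L$ and $\tau^2/2=(\alpha^2+o(1))L$.

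(iii) Take $r=q(\lambda s/n)$ with $\lambda\ge1$ fixed. The derivative of $\log q(u)$ with respect to $\log u$ is $\tau u/\phi(\Phi^{-1}(u))$, which increases with $u$. On $[s/n,\lambda s/n]$ it is uniformly asymptotic to $\tau/\sqrt{2\log(n/s)}$, which diverges. In particular, $r/q(v/n)\le(\lambda s/v)^2$ eventually for $v\ge\lambda s$, and this range contributes $O(s)$ to the capacity. For $v\le\lambda s$, replacing $\log(1+r/q)$ by $\log(r/q)$ costs $O(s)$. Hence
\[
\Cp^{(n)}(r)=\frac{(1+o(1))\,\tau}{2\sqrt{2\log(n/s)}}\int_s^{\lambda s}\log\frac{\lambda s}v\,dv+O(s).
\]
The integral equals $s(\lambda-1-\log\lambda)$. So $\Cp^{(n)}(r)/K$ tends to $0$ for $\lambda=1$, and to $\omega(\lambda-1-\log\lambda)/2$ for $\lambda>1$. Monotonicity gives the claim.

Finally, replacing $n$ by $\mu n$, for fixed $\mu>0$, multiplies the formulas in (i) and (ii) asymptotically by $\mu^{-1}$ and $\mu^{-\alpha}$ respectively. Since $\eta$ is arbitrary in Theorem \ref{thm:adapt}, the last assertion follows. \qed

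\end{document}
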